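\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm,bbold,fullpage}

\newcommand{\R}{\mathbf{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xx}{\mathbb{x}}
\newcommand{\dmat}{\mathbf{d}}
\newcommand{\mata}{\mathbf{a}}
\newcommand{\matc}{\mathbf{c}}
\newcommand{\matt}{\mathbf{t}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\E}{\textnormal{E}}
\newcommand{\V}{\textnormal{V}}
\newcommand{\est}{\widehat{\delta}}
\newcommand{\HT}{\widehat{\delta}^{\scriptscriptstyle HT}}
\newcommand{\opt}{\widehat{\delta}^{opt}}
\newcommand{\tri}{\widehat{\delta}^{\scriptscriptstyle 3HT!}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}

\begin{document}

\title{How Many Covariates Can Regression Adjustment Use \\ in an Arbitrary Design?}
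\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a fixed number of covariates, generalized regression estimators match the precision of the best fixed coefficient (the oracle) in a very wide range of experimental designs. How large can the number of covariates, $k$, become? This paper shows that designs in general face a barrier at $\sqrt n$, although complete randomization does not. Whenever $k/\sqrt n\to\infty$, there are two-arm designs with the following properties. Any three units are assigned like independent fair coins, and Horvitz-Thompson estimators are asymptotically normal. Yet no estimator can guarantee to remove any fixed share of the unadjusted variance, even on bounded populations where the oracle removes all of it. The barrier is then located exactly. Consider bounded outcomes, and designs whose Horvitz-Thompson estimators are uniformly root-$n$ consistent with standardized tails at most $2\exp(-cu^{\alpha})$, where $0<\alpha<2$. In the worst such design, the minimax excess of root mean squared error over the oracle has exact order $\min\{n^{-1/2},\,k^{1/\max(\alpha,1)}/n\}$. Existing estimators attain this rate when $\alpha\le1$. When $\alpha>1$, it is attained by an estimator defined through a semidefinite program.
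\end{abstract}

\section{Introduction}

Guarantees for regression adjustment under the Neyman model were first obtained one design at a time. Freedman (2008) showed that least squares can lose precision under complete randomization, and Lin (2013) showed that separate slopes prevent the loss. Middleton (2018) then treated arbitrary designs together. He derived the variance-minimizing coefficient of a generalized regression estimator and gave two estimators, 3HT! and 2R!, that attain its precision asymptotically. His theory asks little of the design. The optimal coefficient involves only the assignment probabilities of units and pairs, and the asymptotic argument needs root-$n$, asymptotically normal Horvitz-Thompson (HT) estimators and a convergent coefficient. Chang (2023) developed this theory further, using the largest eigenvalue of the design matrix to measure a design's complexity. Both authors hold the number of covariates, $k$, fixed.

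For particular designs, $k$ is known to be able to grow quickly. Under complete randomization, Lei and Ding (2021) found a bias in least squares that can matter once $k$ reaches about $\sqrt n$, and showed that it can be corrected. Lu, Yang and Wang (2023) reach $k=o(n)$ under regularity conditions. Su et al.\ (2023) show that, under independent assignment, a consistent fit is enough to match the oracle. These results suggest that $\sqrt n$ is a limit of particular estimators, and that a better correction would carry the general theory to $k=o(n)$ as well.

This paper shows that no such correction exists, and finds how far the general theory can be carried. All results concern two-arm experiments with bounded potential outcomes and a design that is fully known to the analyst.

First, an example is given for any $k$ with $k/\sqrt n\to\infty$. The design has the same assignment probabilities for units, pairs and triples as independent coin flips, and its HT estimators are asymptotically normal. The covariates are indicators of large, equally sized groups. For every estimator, there are populations on which the oracle has variance zero and the estimator is essentially no better than making no adjustment. Least squares and 2R! do worse, and can fail to be root-$n$ consistent.

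Second, the worst-case cost of adjusting for $k$ covariates is determined up to constants, for all $n$ and $k$. Among designs with a bounded design matrix, it depends on the tail exponent $\alpha\in(0,2)$ of the HT estimators. The root mean squared error exceeds that of the oracle by order $k/n$ when $\alpha\le1$, and by order $k^{1/\alpha}/n$ when $1<\alpha<2$, until it reaches the order $n^{-1/2}$ of the unadjusted estimator. Every exponent between $1/2$ and $1$ is therefore the exact threshold for $k$ in some class of designs.

Third, estimators that attain these rates are identified. For $\alpha\le1$ and $k\le\sqrt n$, Middleton's 3HT! is rate-optimal among all estimators. For $1<\alpha<2$, a different weighting estimator is needed.

The closest negative result known to me is that of Chen (2026), who shows that low-order inclusion probabilities do not determine asymptotic normality. In the first example below normality holds, and the conclusion concerns all estimators. Design-based minimax lower bounds are proved for network experiments by Kandiros, Harshaw and S\"avje (2026) and by Karwa and Airoldi (2026). Like those below, their bounds use populations that the observed data cannot distinguish. Cytrynbaum (2026) bounds what covariate balance can achieve at the design stage, in a superpopulation model. Tools taken from other literatures are credited where they are used.

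\subsection{Plan of the paper}

Section \ref{section.framework} sets out the framework and states the main theorem. Section \ref{section.crossed} presents the example behind the $\sqrt n$ barrier. Section \ref{section.sparse} thins that example to obtain lower bounds for designs with lighter tails. Section \ref{section.upper} gives the matching estimators. The appendix contains a notation index and two supplementary proofs.

\section{Framework}\label{section.framework}

This section recalls the notation of Middleton (2018) and defines the quantity to be studied. Throughout, $|t|$ is the Euclidean norm of a vector, $\circ$ is elementwise multiplication, and $\|X\|_p:=(\E|X|^p)^{1/p}$, with the expectation taken over the randomization.

\subsection{The Neyman model and the oracle}

There are $n$ units, with fixed vectors of potential outcomes $y_0$ and $y_1$. These are stacked as $y:=(-y_0',y_1')'$, so that the average treatment effect is $\delta:=n^{-1}1_{2n}'y$. A population is called \emph{bounded} if $y\in[-1,1]^{2n}$.

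The diagonal matrix $\R$ holds the $n$ control indicators $R_{0i}$, followed by the $n$ treatment indicators $R_{1i}=1-R_{0i}$. Its expectation $\bpi$ is assumed invertible. Define
\begin{align*}
\xi:=\bpi^{-1}\R1_{2n}-1_{2n},\qquad \dmat:=\E[\xi\xi'].
\end{align*}
The HT estimator is $\HT:=n^{-1}1_{2n}'\bpi^{-1}\R y=\delta+n^{-1}\xi'y$, and its variance is $n^{-2}y'\dmat y$. Note that an element of $\xi$ equals $-1$ whenever the corresponding element of $y$ is unobserved.

Given an $n\times k$ matrix of covariates $\x$, the separate slopes specification is
\begin{align*}
\xx:=\left[\begin{matrix}-1_n&-\x&0&0\\0&0&1_n&\x\end{matrix}\right].
\end{align*}
A generalized regression estimator has the form $\HT-n^{-1}\xi'\xx\widehat b$. Only the column space of $\xx$ will matter, so $\x$ need not be centered.

\begin{definition}[Oracle]
Letting $(.)^{(-)}$ denote the Moore-Penrose inverse, the ``oracle'' is
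\begin{align*}
\opt:=\HT-n^{-1}\xi'\xx b^{opt},\qquad b^{opt}:=(\xx'\dmat\xx)^{(-)}\xx'\dmat y.
\end{align*}
\end{definition}

The oracle is unbiased and has the least variance of any fixed coefficient. It is infeasible because $b^{opt}$ involves all of $y$. Middleton's feasible coefficients are
\begin{align*}
\widehat b^{\scriptscriptstyle 3HT!}:=(\xx'\dmat\xx)^{(-)}\xx'\dmat\bpi^{-1}\R y,\qquad
\widehat b^{\scriptscriptstyle 2R!}:=\widehat b^{\scriptscriptstyle 3HT!}-(\xx'\dmat\xx)^{(-)}\xx'\dmat\,\text{diag}(\xi)\,\xx\widehat b^{wls},
\end{align*}
where $\widehat b^{wls}$ is weighted least squares (WLS) with weights $\bpi^{-1}$.

In what follows, an \emph{estimator} is any measurable function of $(\R,\R y)$. It may be biased or nonlinear, and it may use $\x$ and the entire joint distribution of $\R$.

\subsection{Classes of designs}

Let $\mathcal D_n(\alpha,\kappa,\lambda)$ be the class of designs that satisfy the following.

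\vspace{2mm}
\noindent\textbf{Assumptions:}
\begin{enumerate}
\item (Root-$n$ HT estimators) The largest eigenvalue of $\dmat$ is at most $\lambda$.
\item (Tail exponent $\alpha$) $\|t'\xi\|_p\le\kappa\,p^{1/\alpha}\|t'\xi\|_2$ for every vector $t$ and every $p\ge2$.
\end{enumerate}

Up to constants, Assumption 2 says that an HT estimator errs by more than $u$ standard errors with probability at most $2\exp(-cu^\alpha)$. Thus $\alpha=1$ corresponds to exponential tails and $\alpha=2$ to normal tails.

Write $Z_i:=R_{1i}-R_{0i}$. A design will be said to \emph{mimic coin flips} if any three or fewer of the $Z_i$ are independent fair signs. In that case $\xi=(-Z',Z')'$, the matrices $\bpi$ and $\dmat$ are those of independent fair assignment, and Assumption 1 holds with $\lambda=2$. Assumption 2 becomes $\|t'Z\|_p\le\kappa p^{1/\alpha}|t|$.

\subsection{The cost of adjustment}

\begin{definition}[Cost of adjustment]
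The ``cost of adjusting for $k$ covariates'' in $\mathcal D_n(\alpha,\kappa,\lambda)$ is
\begin{align*}
\textnormal{Cost}(n,k):=\sup_{\textnormal{design},\,\x}\ \inf_{\est}\ \sup_{y\in[-1,1]^{2n}}\left\{\|\est-\delta\|_2-\|\opt-\delta\|_2\right\},
\end{align*}
where the first supremum is over designs in the class and matrices $\x$ with at most $k$ columns.
\end{definition}

\begin{theorem}\label{thm.main}
For each $0<\alpha<2$ there is a constant $\kappa_0(\alpha)$ with the following property. If $\kappa\ge\kappa_0(\alpha)$ and $\lambda\ge2$, then for all $n\ge2$ and $k\ge1$,
\begin{align*}
c\,\min\left\{\frac1{\sqrt n},\frac{k^{1/\max(\alpha,1)}}{n}\right\}\ \le\ \textnormal{Cost}(n,k)\ \le\ C\,\min\left\{\frac1{\sqrt n},\frac{k^{1/\max(\alpha,1)}}{n}\right\}.
\end{align*}
Here $c>0$ is absolute and $C$ depends only on $(\alpha,\kappa,\lambda)$. The lower bound already holds for designs that mimic coin flips, covariates that indicate disjoint groups, and populations on which the oracle has variance zero.
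\end{theorem}

\begin{corollary}
For such fixed $(\alpha,\kappa,\lambda)$, the cost is $o(n^{-1/2})$ if and only if $k=o(n^{\max(\alpha,1)/2})$.
\end{corollary}

The proof occupies the next three sections and is assembled in Section \ref{section.conclusions}.

\section{A Design in Which Adjustment Cannot Be Relied On \\ (-or- The $\sqrt n$ Barrier)}\label{section.crossed}

This section defines the crossed design and checks that it is regular in the usual ways. It then shows that each of its assignments hides one direction in the space of populations.

\subsection{The crossed design mimics coin flips}

\begin{definition}[Crossed design]
Arrange $N=Lmr\le n$ of the units in $L$ separate grids, each with $m$ rows and $r$ columns. Draw independent fair signs $U_g$ for every row $g$ and $W_j$ for every column $j$. The unit in row $g$ and column $j$ receives $Z_i=U_gW_j$. Each leftover unit receives its own independent fair sign. The covariates are the $Lm$ row indicators.
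\end{definition}

Randomizing rows and columns separately is familiar from marketplace experiments (Bajari et al., 2023). Here a cell is treated when its two coins agree.

\begin{lemma}\label{lemma.regular}
The crossed design mimics coin flips and belongs to $\mathcal D_n(1,1,2)$. If $L\to\infty$, then $(\HT-\delta)/\V(\HT)^{1/2}\xrightarrow{d}N(0,1)$ for every sequence of bounded populations with $\liminf n\V(\HT)>0$.
\end{lemma}

\begin{proof}
A nonempty set of cells that meets every row and column an even number of times has at least four members. So a product of one, two or three distinct $Z_i$ is a nonconstant monomial in independent fair signs, and has mean zero. This proves the first claim.

Next, $t'Z$ is a polynomial of degree at most two in independent fair signs. Bonami's (1970) inequality for such polynomials gives $\|t'Z\|_p\le(p-1)\|t'Z\|_2$ for $p\ge2$.

Finally, $n(\HT-\delta)$ is a sum of independent terms, one for each grid and one for each leftover unit. Each term has variance at most $4mr\le4n/L$, and fourth moment at most $81$ times its squared variance. Lyapunov's ratio is therefore $O(1/L)$.
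\end{proof}

\subsection{Every assignment hides a direction}

The next lemma will be used again in Section \ref{section.sparse}, so it allows the grids to have empty cells. If unit $i$ lies in row $g(i)$ and column $j(i)$, let
\begin{align}\label{pop}
y_{1i}=\mu_{g(i)}+\tau_{j(i)},\qquad y_{0i}=\mu_{g(i)}-\tau_{j(i)}.
\end{align}
Leftover units have both outcomes equal to zero. When all assignment probabilities are $1/2$,
\begin{align}\label{hterror}
n(\HT-\delta)=2\sum_iZ_i\mu_{g(i)}.
\end{align}
Subtracting $\mu_{g(i)}$ from both outcomes is a fixed adjustment for the row indicators, and it removes this error. Hence \emph{the oracle has variance zero on every population of the form} (\ref{pop}). This remains true if common slopes are used.

Let $f$ be a continuously differentiable density on the real line that vanishes outside $[-1,1]$ and has finite Fisher information $J:=\int(f')^2/f$. As a prior, draw all the $\mu_g/\sigma_\mu$ and $\tau_j/\sigma_\tau$ independently from $f$, where $\sigma_\mu,\sigma_\tau>0$ are scales.

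\begin{lemma}\label{lemma.hidden}
Fix an assignment with $Z_i=U_{g(i)}W_{j(i)}$ on the grids. Let $D_\ell$ be the sum of $W_{j(i)}$ over the units in grid $\ell$. Then every estimator satisfies
\begin{align*}
\E_{\textnormal{prior}}\left[n^2(\est-\delta)^2\right]\ \ge\ \frac{4\sum_\ell D_\ell^2}{J\left(m\sigma_\mu^{-2}+r\sigma_\tau^{-2}\right)}.
\end{align*}
\end{lemma}

\begin{proof}
The argument is that of the van Trees inequality (Gill and Levit, 1995), applied in a direction about which the data say nothing. Assume that the left side is finite and the right side is positive.

Consider the direction in which, within grid $\ell$, each $\mu_g$ changes at rate $-D_\ell U_g$ and each $\tau_j$ changes at rate $D_\ell W_j$. The observed outcome $\mu_g+U_gW_j\tau_j$ is constant in this direction, and therefore so is $\est$. Meanwhile, $n\delta=2\sum_i\tau_{j(i)}$ changes at rate $2\sum_\ell D_\ell^2$.

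Let $S$ be the derivative of the log prior density in this direction. Integration by parts along each line in this direction, and independence of the prior coordinates, give respectively
\begin{align*}
\E_{\textnormal{prior}}\left[n(\est-\delta)S\right]=2\sum_\ell D_\ell^2,\qquad
\E_{\textnormal{prior}}\left[S^2\right]=J\left(m\sigma_\mu^{-2}+r\sigma_\tau^{-2}\right)\sum_\ell D_\ell^2.
\end{align*}
The Cauchy-Schwarz inequality completes the proof.
\end{proof}

In the crossed design, $\E D_\ell^2=m^2r$. Writing $\overline\E$ for the average over both the prior and the design,
\begin{align}\label{bayes}
\overline\E\left[n^2(\est-\delta)^2\right]\ \ge\ \frac{4N}{J\left(\sigma_\mu^{-2}+(r/m)\sigma_\tau^{-2}\right)}.
\end{align}

\begin{corollary}\label{cor.lower1}
The lower bound of Theorem \ref{thm.main} holds for $\alpha\le1$, with $\kappa_0=1$.
\end{corollary}

\begin{proof}
Fix $f$, and take $L=1$, $m=r=\min\{k,\lfloor\sqrt n\rfloor\}$ and $\sigma_\mu=\sigma_\tau=1/2$. The prior is supported on bounded populations. By (\ref{bayes}), one of them has $n^2\|\est-\delta\|_2^2\ge m^2/(2J)$. The design lies in the class by Lemma \ref{lemma.regular}.
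\end{proof}

\subsection{Beyond $\sqrt n$ covariates, no gain can be guaranteed and least squares can do harm}

Call a sequence of estimators \emph{invariant} if, outside a set of assignments whose probability tends to zero, the estimate is unchanged when the same linear combination of covariates is added to $y_0$ and $y_1$. The next theorem is stated for a truncated loss and for probabilities, so its conclusions do not arise from rare, large errors.

\begin{theorem}\label{thm.nogain}
Suppose that $k/\sqrt n\to\infty$. For large $n$, use the crossed design with
\begin{align*}
L=\left\lfloor\min\{k/\sqrt n,\,n^{1/4}\}\right\rfloor,\qquad r=\lfloor\sqrt n/L\rfloor-1,\qquad m=Lr.
\end{align*}
Then there are at most $k$ covariates, $L\to\infty$, and the following hold.
\begin{enumerate}
\item[(i)] For every $0<\epsilon<1$ there are constants $v>0$ and $B<\infty$ with this property. For every sequence of estimators, some sequence of bounded populations has
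\begin{align*}
\V(\opt)=0,\qquad n\V(\HT)\to v,\qquad\liminf\,\E\min\{n(\est-\delta)^2,B\}\ge(1-\epsilon)v.
\end{align*}
\item[(ii)] There is an absolute $c>0$ such that, for every invariant sequence of estimators, some sequence of bounded populations has
\begin{align*}
\V(\opt)=0,\qquad n\V(\HT)\to1,\qquad\liminf\,\Pr\left(n(\est-\delta)^2\ge cL\right)\ge c.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\sqrt n-2L\le Lr\le\sqrt n-1$, we have $Lm\le k$ and $N/n=(Lr)^2/n\to1$.

The first step is to truncate the loss in (\ref{bayes}). Put $X:=\sqrt n(\HT-\delta)$. By (\ref{hterror}) and Bonami's inequality, $\E X^4\le81(4\sigma_\mu^2)^2$. Let $\tilde\delta$ be the point nearest to $\est$ in the interval $\HT\pm\frac12\sigma_\mu\sqrt{B/n}$. If this interval contains $\delta$, then
\begin{align*}
n(\tilde\delta-\delta)^2\le\min\{n(\est-\delta)^2,B\sigma_\mu^2\}.
\end{align*}
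Otherwise $X^2>B\sigma_\mu^2/4$, and $n(\tilde\delta-\delta)^2\le4X^2\le16X^4/(B\sigma_\mu^2)$. Applying (\ref{bayes}) to $\tilde\delta$ gives
\begin{align}\label{trunc}
\overline\E\min\{n(\est-\delta)^2,B\sigma_\mu^2\}\ \ge\ \sigma_\mu^2\left[\frac{4N/n}{J\left(1+\sigma_\mu^2/(L\sigma_\tau^2)\right)}-\frac{12^4}{B}\right].
\end{align}

For (i), take $\sigma_\mu=\sigma_\tau=1/2$, so that the right side tends to $1/J-12^4/(4B)$. Let $f(u)$ be proportional to $e^{-u^2/(2s^2)}\cos^2(\pi u/2)$ on $[-1,1]$, and let $v$ be its variance. As $s\to0$, $Jv\to1$. So $s$ and $B$ can be fixed to make the limit at least $(1-\epsilon)v$.

By the law of large numbers, $n\V(\HT)=4n^{-1}\sum_i\mu_{g(i)}^2\to v$ in prior probability. Condition the prior on this quantity being within $\epsilon_n$ of $v$, where $\epsilon_n\to0$ slowly. Because the loss is bounded, the left side of (\ref{trunc}) changes by $o(1)$. Now choose a population whose risk is at least the conditional average.

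For (ii), fix $f$ and take $\sigma_\tau=1/2$, $\sigma_\mu=\sqrt L/2$ and $B=12^4J$. By (\ref{trunc}), the variable $\min\{4n(\est-\delta)^2/L,\,B\}$ has mean at least $1/J-o(1)$. It is therefore at least $1/(2J)$ with probability at least $1/(2JB)-o(1)$. Outside the exceptional assignments, the error of an invariant estimator does not depend on $\mu$. So the same bound holds after every $\mu_g$ is replaced by $1/2$. The resulting populations are bounded and have $n\V(\HT)=N/n$. Choose a $\tau$ for which the probability is at least its prior average.
\end{proof}

\begin{remark}[OLS, WLS and 2R! are invariant]
In Theorem \ref{thm.nogain}, with probability tending to one, every row and the set of leftover units contain both arms. The least squares coefficients are then unique, and adding $\xx b$ to $y$ adds $b$ to them. It adds $(\xx'\dmat\xx)^{(-)}\xx'\dmat\xx b$ to the 2R! coefficient. This has the same effect on the estimate as adding $b$, because $\xx'\xi$ lies in the range of its covariance matrix $\xx'\dmat\xx$. Each estimate therefore changes by $n^{-1}1_{2n}'\xx b$, which is zero for a shift common to both arms. So none of these estimators is root-$n$ consistent over all bounded populations in this design.
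\end{remark}

\begin{remark}[Three units cannot be replaced by four]\label{remark.four}
Suppose that any four of the $Z_i$ are independent fair signs. Let $\mathbf h$ be the projection onto the span of $[1_n\ \x]$, and put $\bar y=(y_0+y_1)/2$ and $e=(y_1-y_0)/2$. The oracle subtracts $2n^{-1}Z'\mathbf h\bar y$ from $\HT$. The familiar leave-one-out correction subtracts $2n^{-1}\sum_{i\ne j}h_{ij}Z_iY_j$ instead, where $Y_j=\bar y_j+Z_je_j$ is observed. The two differ by
\begin{align*}
\frac2n\Big[\sum_ih_{ii}\bar y_iZ_i-\sum_{i<j}h_{ij}(e_i+e_j)Z_iZ_j\Big].
\end{align*}
The monomials here are orthonormal, so for bounded populations the mean square is at most $8(k+1)/n^2$. Thus $k=o(n)$ suffices.
\end{remark}

\section{Designs With Lighter Tails}\label{section.sparse}

The crossed design has exponential tails because $2p$ coins control $p^2$ assignments. This section lightens the tails by leaving most cells of the grid empty. The link between such counts and the tails of polynomials in random signs is due to Blei (1984), and random layouts with prescribed counts go back to Blei and K\"orner (1984). Thinning alone would make the sum $D_\ell$ in Lemma \ref{lemma.hidden} too small. It is restored by biasing the column signs, and the resulting correlation is cancelled by mixing with block randomization.

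\subsection{Defining the sparse design}

Fix $1<\alpha<2$ and put $\gamma:=2/\alpha\in(1,2)$. For an integer $m\ge1$, let
\begin{align*}
\Delta:=2\lfloor m^{\gamma-1}\rfloor,\qquad r:=\Delta\lceil m^{2-\gamma}\rceil,\qquad N:=m\Delta.
\end{align*}
Then $m\le r\le4m$ and $m^\gamma\le N\le2m^\gamma$.

\begin{lemma}\label{lemma.layout}
One can place $N$ units in distinct cells of an $m\times r$ grid, with $\Delta$ in each row, so that the following holds. For every integer $p\ge1$, a subgrid with at most $p$ rows and at most $p$ columns contains at most $Kp^\gamma$ units, where $K:=\max\{8,2/(2-\gamma)\}$.
\end{lemma}

\begin{proof}
See Appendix \ref{appendix.proofs}.
\end{proof}

\begin{definition}[Sparse design]
Lay out $N\le n$ units as in Lemma \ref{lemma.layout}, and toss a fair coin.
\begin{enumerate}
\item On heads, treat a uniformly random half of each row, independently across rows.
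\item On tails, set $Z_i=U_{g(i)}W_{j(i)}$. All the signs are independent, the $U_g$ are fair, and the $W_j$ have mean $\beta:=(\Delta-1)^{-1/2}$.
\end{enumerate}
Each leftover unit receives its own independent fair sign. The covariates are the $m$ row indicators.
\end{definition}

\begin{lemma}\label{lemma.sparse}
The sparse design mimics coin flips and belongs to $\mathcal D_n(\alpha,\kappa_0,2)$, where $\kappa_0$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
See Appendix \ref{appendix.proofs}.
\end{proof}

\subsection{Adjustment costs $k^{1/\alpha}/n$ in the sparse design}

\begin{theorem}\label{thm.lower2}
The lower bound of Theorem \ref{thm.main} holds for $1<\alpha<2$.
\end{theorem}

\begin{proof}
Take $m=\min\{k,\lfloor(n/2)^{\alpha/2}\rfloor\}$, so that $N\le n$. Fix $f$, and let $\sigma_\mu=\sigma_\tau=1/2$. On tails, Lemma \ref{lemma.hidden} applies with a single grid. By Jensen's inequality,
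\begin{align*}
\E[D_1^2\mid\text{tails}]\ge\beta^2N^2\ge Nm.
\end{align*}
Since tails has probability $1/2$ and $m+r\le5m$,
\begin{align*}
\overline\E\left[n^2(\est-\delta)^2\right]\ \ge\ \frac12\cdot\frac{Nm}{J(m+r)}\ \ge\ \frac{m^{2/\alpha}}{10J}.
\end{align*}
Some bounded population of the form (\ref{pop}) has at least this risk, and on it the oracle has variance zero. Finally, $m^{1/\alpha}\ge\frac13\min\{k^{1/\alpha},\sqrt n\}$.
\end{proof}

\section{Rate-Optimal Adjustment For Arbitrary Designs}\label{section.upper}

This section shows that no design in $\mathcal D_n(\alpha,\kappa,\lambda)$ is harder than the examples, apart from a constant. The covariates are unrestricted. In particular, no condition on leverage is needed. From here on, $C$ denotes constants that depend only on $(\alpha,\kappa,\lambda)$.

Begin by rewriting the oracle. Let $l\le2k+2$ be the rank of $\xx'\dmat\xx$. If $l=0$ the oracle is $\HT$, so assume $l\ge1$. Choose a matrix $\mathbf b$ with $l$ columns such that $\mathbf b\mathbf b'=(\xx'\dmat\xx)^{(-)}$ and $\mathbf b'\xx'\dmat\xx\mathbf b$ is the identity. Then
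\begin{align}\label{rewrite}
\opt=\HT-n^{-1}A'y,\qquad A:=\mata\eta,\qquad\mata:=\dmat\xx\mathbf b,\qquad\eta:=\mathbf b'\xx'\xi.
\end{align}
The elements of $\eta$ are uncorrelated linear forms in $\xi$ with unit variance. Because $\lambda\dmat-\dmat^2$ is positive semi-definite, each column $a_j$ of $\mata$ has $|a_j|^2\le\lambda$.

The task is thus to estimate $A'y$, a contrast whose weights are known but depend on the assignment.

\subsection{3HT! is rate-optimal when $\alpha\le1$ and $k\le\sqrt n$}

\begin{theorem}\label{thm.3ht}
For bounded populations, Assumption 1 implies $\E|\tri-\opt|\le\lambda l/n$. With Assumption 2 as well, $\|\tri-\opt\|_2\le16^{1/\alpha}\kappa^2\lambda l/n$.
\end{theorem}

\begin{proof}
The estimator replaces $A'y$ in (\ref{rewrite}) by $A'\bpi^{-1}\R y$. Hence
\begin{align*}
n(\opt-\tri)=A'(\xi\circ y)=\sum_{j=1}^l\eta_j\cdot\xi'(a_j\circ y).
\end{align*}
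Here $\|\eta_j\|_2=1$ and $\|\xi'(a_j\circ y)\|_2\le\sqrt\lambda|a_j|\le\lambda$. Apply the Cauchy-Schwarz inequality to each term. For the second claim, also use Assumption 2 with $p=4$.
\end{proof}

\begin{remark}[The coefficient can be learned even when it cannot be used]
The same bounds give
\begin{align*}
\E\left[(\widehat b^{\scriptscriptstyle 3HT!}-b^{opt})'\xx'\dmat\xx(\widehat b^{\scriptscriptstyle 3HT!}-b^{opt})\right]=\sum_j\|\xi'(a_j\circ y)\|_2^2\le\lambda^2l.
\end{align*}
If this coefficient were frozen and applied to a fresh randomization, its expected variance would exceed the oracle's by at most $\lambda^2l/n^2$. On the populations of Theorem \ref{thm.nogain}, it would remove nearly all of the HT variance. The barrier comes from having to use the same randomization twice. For this reason, Middleton's post-hoc test of improved precision, which concerns a fixed coefficient, cannot be extended to large $k$ just by treating an estimated coefficient as fixed.
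\end{remark}

\subsection{A weighting estimator for $1<\alpha<2$}

Lighter tails do not repair 3HT!. Under independent coin flips with $y_1=-y_0=1_n$, its error is $-2n^{-1}Z'\mathbf hZ$ in the notation of Remark \ref{remark.four}. For linearly independent covariates this has mean of order $k/n$. The following estimator chooses its weights by a semidefinite relaxation of the kind introduced by Chen, Valiant and Valiant (2020). What is new here is the bound on its error.

\begin{definition}[Minimax weighting estimator]
Consider vectors $H$ that are functions of the assignment and satisfy $\R H=H$. Let $H^*$ minimize
\begin{align}\label{sdp}
\max_{\bSig}\ \E\left[(A-H)'\bSig(A-H)\right],
\end{align}
where $\bSig$ ranges over positive semi-definite $2n\times2n$ matrices with unit diagonal. The ``minimax weighting estimator'' is $\est^*:=\HT-n^{-1}{H^*}'y$.
\end{definition}

The estimator uses only observed outcomes. A minimizer exists because the design has finite support and the objective is continuous and at least $\E|A-H|^2$.

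Two lemmas are needed. The first obtains a bound that is uniform over a ball by smoothing with normal noise. This device comes from PAC-Bayesian arguments such as Oliveira's (2016). Below, $\E_\zeta$ averages over the noise alone.

\begin{lemma}\label{lemma.shift}
Let Assumptions 1 and 2 hold. Let $\zeta$ be a standard normal vector, let $F$ be a nonrandom continuous map of polynomial growth whose values are vectors of length $2n$, and let $\rho\ge1$. There is a function $M\ge0$ of the assignment, with $\|M\|_4\le C\rho^{1/\alpha}$, such that for every assignment and every $z$ with $|z|^2\le\rho$,
\begin{align*}
\left|\xi'\E_\zeta F(\zeta+z)\right|\le M\left(\E_\zeta|F(\zeta+z)|^2\right)^{1/2}.
\end{align*}
\end{lemma}

\begin{proof}
Put $T(\zeta):=\xi'F(\zeta)/|F(\zeta)|$, with $T=0$ where $F=0$, and let $p=\rho+1$. By a change of measure and H\"older's inequality,
\begin{align*}
\E_\zeta T(\zeta+z)^2=\E_\zeta\left[T(\zeta)^2e^{z'\zeta-|z|^2/2}\right]\le\left(\E_\zeta|T(\zeta)|^{2p}\right)^{1/p}e^{|z|^2/(2(p-1))}.
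\end{align*}
The last factor is at most $e^{1/2}$. By the Cauchy-Schwarz inequality, the claimed bound holds with $M:=e^{1/4}(\E_\zeta|T(\zeta)|^{2p})^{1/(2p)}$. For fixed $\zeta$, the two assumptions give $\|T(\zeta)\|_{2p}\le\kappa\sqrt\lambda(2p)^{1/\alpha}$. Since $4\le2p\le4\rho$, Fubini's theorem gives $\|M\|_4\le\|M\|_{2p}\le C\rho^{1/\alpha}$.
\end{proof}

The second lemma shows that directions hidden by the assignment cannot move $A'y$ by much more than they do in the sparse design.

\begin{lemma}\label{lemma.key}
Let Assumptions 1 and 2 hold with $1<\alpha<2$. Let $\matc$ be a nonrandom matrix with $2n$ rows, each of unit length. Then
\begin{align*}
\Lambda:=\max\{|A'\matc z|:\ |z|\le1,\ \R\matc z=0\}
\end{align*}
satisfies $\|\Lambda\|_2\le Cl^{1/\alpha}$.
\end{lemma}

\begin{proof}
\emph{Step 1: normalization.} Let $s_i=\|A_i\|_2$, which is the length of row $i$ of $\mata$. Then $\sum_is_i^2\le\lambda l$. Elements with $s_i=0$ have $A_i=0$. They are omitted from all sums, and all maps below are set to zero there. Let $\theta=(1+2/\alpha)/2$, so that $1<\theta<2/\alpha<2$, and let $q=\theta/(\theta-1)$. Define
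\begin{align*}
\Gamma:=\max\{1,|\eta|/\sqrt l\},\qquad G^2:=\sum_is_i^2\left(1+|A_i/s_i|^{2q}\right).
\end{align*}
Each $\eta_j$ and each $A_i/s_i$ is a linear form in $\xi$ with unit variance. Assumption 2 and the triangle inequality, applied to $\Gamma^2$ and $G^2$, give
\begin{align}\label{moments}
\|\Gamma\|_8\le C,\qquad\|G\|_8\le C\sqrt l.
\end{align}

Fix an assignment. Put $\bar\eta=\eta/\Gamma$ and $\bar A=\mata\bar\eta$, so that $|\bar\eta|^2\le l$ and $|\bar A_i|\le|A_i|$. Take any $z$ with $|z|^2\le l$ for which $w:=\matc z$ satisfies $\R w=0$. Note that $|w_i|\le\sqrt l$.

\emph{Step 2: reduction to bounded functions of $w$.} Let $\chi(u):=1-e^{-u^2/4}$, so that $\min\{u^2,1\}\le5\chi(u)$. For real $x$ and $u$,
\begin{align*}
|x|\,|u-\sin u|\le2|x|\min\{u^2,|u|\}\le2|x|^q\min\{u^2,1\}+2\min\{u^2,|u|^\theta\}.
\end{align*}
The last step uses $|x|\le|x|^q+1$ when $|u|\le1$, and Young's inequality otherwise. Moreover, for $|u|\le\sqrt l$,
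\begin{align*}
\min\{u^2,|u|^\theta\}\le20\sum_\nu2^{\nu\theta}\chi(2^{-\nu}u),
\end{align*}
where $\nu$ ranges over the nonnegative integers with $4^\nu\le l$. To see this, use the term $\nu=0$ if $|u|<1$, and otherwise the term with $2^\nu\le|u|<2^{\nu+1}$. Taking $x=\bar A_i/s_i$ and $u=w_i$, multiplying by $s_i$ and summing,
\begin{align}\label{three}
|\bar A'w|\le\Big|\sum_i\bar A_i\sin w_i\Big|+10\sum_is_i|\bar A_i/s_i|^q\chi(w_i)+40\sum_\nu2^{\nu\theta}\sum_is_i\chi(2^{-\nu}w_i).
\end{align}

\emph{Step 3: smoothing.} Let $\phi(u):=1-\sqrt2e^{-u^2/2}$, so that $|\phi|\le1$. For a standard normal scalar $\zeta_0$,
\begin{align*}
\E\,\phi(u+\zeta_0)=\chi(u),\qquad\E\,\sqrt e\sin(u+\zeta_0)=\sin u.
\end{align*}
Let $\zeta$ and $\tilde\zeta$ be independent standard normal vectors of the same lengths as $z$ and $\eta$. Then $(\matc\zeta)_i$ and $(\mata\tilde\zeta)_i/s_i$ are independent standard normal scalars. Apply Lemma \ref{lemma.shift} to the following maps:
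\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
element $i$ of $F$ & shift & $\rho$ & element $i$ of the shifted mean\\\hline
$\sqrt e\,(\mata\tilde\zeta)_i\sin((\matc\zeta)_i)$ & $(z,\bar\eta)$ & $2l$ & $\bar A_i\sin w_i$\\
$s_i|(\mata\tilde\zeta)_i/s_i|^q\,\phi((\matc\zeta)_i)$ & $(z,\bar\eta)$ & $2l$ & $s_i\,\E_{\zeta_0}|\bar A_i/s_i+\zeta_0|^q\,\chi(w_i)$\\
$s_i\,\phi((\matc\zeta)_i)$ & $2^{-\nu}z$ & $4^{-\nu}l$ & $s_i\chi(2^{-\nu}w_i)$
\end{tabular}
\end{center}
Call the resulting variables $M_1$, $M_2$ and $M_{3,\nu}$. They do not depend on $z$. In each case, the shifted mean of $|F|^2$ is at most $CG^2$.

Each shifted mean vanishes wherever $w_i=0$. Wherever $w_i\ne0$, element $i$ is unobserved and so $\xi_i=-1$. The sum of the elements of a shifted mean is therefore minus its inner product with $\xi$, which is the quantity that Lemma \ref{lemma.shift} bounds. By Jensen's inequality, the mean in the second line is at least $s_i|\bar A_i/s_i|^q\chi(w_i)$. So every sum over $i$ in (\ref{three}) is controlled, and maximizing over $z$ gives
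\begin{align*}
\sqrt l\,\Lambda\le C\,\Gamma\,G\,\Big(M_1+M_2+\sum_\nu2^{\nu\theta}M_{3,\nu}\Big).
\end{align*}

The expression in parentheses has $\|\cdot\|_4$ norm at most $Cl^{1/\alpha}(1+\sum_\nu2^{\nu(\theta-2/\alpha)})$. This is at most $Cl^{1/\alpha}$, because $\theta<2/\alpha$. H\"older's inequality and (\ref{moments}) complete the proof.
\end{proof}

\begin{theorem}\label{thm.upper}
Under Assumptions 1 and 2 with $1<\alpha<2$, every bounded population satisfies $\|\est^*-\opt\|_2\le Cl^{1/\alpha}/n$.
\end{theorem}

\begin{proof}
For bounded $y$, adding a nonnegative diagonal matrix to $yy'$ produces a matrix $\bSig$ allowed in (\ref{sdp}). So $n^2\|\est^*-\opt\|_2^2=\E[((A-H^*)'y)^2]$ is at most the minimum value of (\ref{sdp}).

The expectation in (\ref{sdp}) is continuous, convex in $H$ and linear in $\bSig$, and $\bSig$ ranges over a compact convex set. By Sion's (1958) minimax theorem, the minimum and maximum may be exchanged.

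Fix $\bSig=\matc\matc'$. The rows of $\matc$ have unit length, and $H$ may now be chosen separately for each assignment. The least value of $|\matc'(A-H)|$ is the distance from $\matc'A$ to the subspace $\{\matc'H:\R H=H\}$. The orthogonal complement of that subspace is $\{z:\R\matc z=0\}$, so this distance is $\Lambda$. Lemma \ref{lemma.key} gives $\E\Lambda^2\le Cl^{2/\alpha}$, uniformly in $\bSig$.
\end{proof}

\subsection{Conclusions about the cost of adjustment}\label{section.conclusions}

\begin{proof}[Proof of Theorem \ref{thm.main}]
The lower bounds are Corollary \ref{cor.lower1} and Theorem \ref{thm.lower2}. The HT estimator shows that $\text{Cost}(n,k)\le\sqrt{2\lambda/n}$. The other upper bound follows from the triangle inequality and $l\le4k$, using Theorem \ref{thm.3ht} when $\alpha\le1$ and Theorem \ref{thm.upper} when $1<\alpha<2$.
\end{proof}

The matrix $\dmat$ determines the best fixed adjustment, but with many covariates it does not determine whether that precision can be attained. Independent coin flips, the sparse designs and the crossed design all share one $\dmat$. A guarantee of oracle precision that rests only on $\dmat$ and on the normality of HT estimators must stop at order $\sqrt n$ covariates.

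These results have three limits. The lower bounds are worst cases over designs, and they do not apply to complete randomization. The endpoint $\alpha=2$ is not covered, because the series in Lemma \ref{lemma.key} is not summable there. Finally, the program (\ref{sdp}) has one weight vector for each possible assignment, and no claim is made that it can be solved efficiently for large designs.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bajari, P., Burdick, B., Imbens, G. W., Masoero, L., McQueen, J., Richardson, T. S. and Rosen, I. M. (2023). Experimental design in marketplaces. \emph{Statistical Science} 38.

Blei, R. (1984). Combinatorial dimension and certain norms in harmonic analysis. \emph{American Journal of Mathematics} 106.

Blei, R. and K\"orner, T. W. (1984). Combinatorial dimension and random sets. \emph{Israel Journal of Mathematics} 47.

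Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier} 20.

Chang, H. (2023). Design-based estimation theory for complex experiments. arXiv:2311.06891.

Chen, J. (2026). Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168.

Chen, J. Y., Valiant, G. and Valiant, P. (2020). Worst-case analysis for randomly collected data. \emph{NeurIPS}; arXiv:1911.03605.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Freedman, D. A. (2008). On regression adjustments to experimental data. \emph{Advances in Applied Mathematics} 40.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. \emph{Bernoulli} 1.

Kandiros, V., Harshaw, C. and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

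Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Lata{\l}a, R. (1999). Tail and moment estimates for some types of chaos. \emph{Studia Mathematica} 135.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. \emph{Annals of Applied Statistics} 7.

Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

Middleton, J. A. (2018). A unified theory of regression adjustment for design-based inference. arXiv:1803.06011.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields} 166.

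Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8.

Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). A decorrelation method for general regression adjustment in randomized experiments. arXiv:2311.10076.
\par\endgroup

\appendix
\section{Notation Index}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|p{12cm}|}\hline
$n$, $k$, $l$ & Number of units, number of covariates, and rank of $\xx'\dmat\xx$\\
$y$, $\delta$ & Stacked potential outcomes and average treatment effect\\
$\R$, $\bpi$, $Z$ & Assignment indicators, their expectations, and assignment signs\\
$\xi$, $\dmat$ & Centered inverse probability weights and their covariance matrix\\
$\alpha$, $\kappa$, $\lambda$ & Tail exponent, tail constant, and eigenvalue bound\\
$L$, $m$, $r$, $N$ & Number of grids, rows per grid, columns per grid, and units in all grids\\
$U_g$, $W_j$ & Row and column signs\\
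$\mu_g$, $\tau_j$ & Row level and half of the column's treatment effect\\
$\Delta$, $\beta$, $\gamma$ & Units per row, mean of the column signs, and $2/\alpha$, in the sparse design\\
$A=\mata\eta$, $H^*$ & Weights of the oracle's adjustment and of its feasible replacement\\\hline
\end{tabular}
\end{center}

\section{Supplementary Proofs}\label{appendix.proofs}

\begin{proof}[Proof of Lemma \ref{lemma.layout}]
Divide the columns into $\Delta$ classes of size $\lceil m^{2-\gamma}\rceil$. In each row, place one unit in a uniformly random column of each class, with all choices independent. For $p\ge m$ the claim holds because $N\le2m^\gamma$.

For $p<m$, it is enough to consider subgrids with exactly $p$ rows and $p$ columns. Their number is at most $(em/p)^p(4em/p)^p\le(6m/p)^{2p}$. The count in any one of them is a sum of independent indicators, with mean at most $p^\gamma(p/m)^{2-\gamma}$. By Chernoff's bound, it reaches $Kp^\gamma$ with probability at most
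\begin{align*}
\left[\frac eK\left(\frac pm\right)^{2-\gamma}\right]^{Kp^\gamma}\le\left[\left(\frac e8\right)^8\left(\frac pm\right)^2\right]^p,
\end{align*}
using $p^\gamma\ge p$, $K\ge8$ and $K(2-\gamma)\ge2$. The probability that any subgrid fails is at most $\sum_{p\ge1}[36(e/8)^8]^p<1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma.sparse}]
The distribution of $Z$ is unchanged when all signs in one row are reversed, or when the sign of one leftover unit is reversed. So a product of one, two or three distinct $Z_i$ has mean zero, except possibly when it consists of two units in the same row. Two such units lie in different columns, and their product has mean
\begin{align*}
\frac12\left(-\frac1{\Delta-1}\right)+\frac12\beta^2=0.
\end{align*}
Hence the design mimics coin flips.

It remains to show that $\|t'Z\|_p\le\kappa_0p^{1/\alpha}|t|$. By monotonicity in $p$, it is enough to treat integers $p\ge2$. Khintchine's inequality bounds the contribution of the leftover units by $\sqrt p|t|$. For the units in the grid, condition on the initial coin.

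On heads, the assignment can be generated by pairing the units of each row at random and treating a random member of each pair. Given the pairing, Khintchine's inequality gives the bound $\sqrt{2p}|t|$.

On tails, place the elements of $t$ in an $m\times r$ matrix $\matt$, with zeros in the empty cells. The contribution is
\begin{align}\label{split}
U'\matt W=\beta\,U'\matt1_r+U'\matt(W-\beta1_r).
\end{align}
Each row has $\Delta$ units, so the first term has $\|\cdot\|_p$ norm at most $\sqrt p\,\beta\sqrt\Delta\,|t|\le\sqrt{2p}|t|$.

For the second term, the following consequence of the moment bounds of Lata{\l}a (1999) is used. There is an absolute constant $C_0$ such that, for independent vectors $U$ and $\tilde W$ of independent fair signs, any matrix $\matt$ and any $p\ge2$,
\begin{align*}
\|U'\matt\tilde W\|_p\le C_0\left(\sqrt p\,|\matt|+\max_{u,w}u'\matt w\right).
\end{align*}
Here $|\matt|$ is the Frobenius norm, and $u$ and $w$ range over vectors with elements in $[-1,1]$ and squared length at most $p$.

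If $\matt$ vanishes on the empty cells, then $u'\matt w\le|\matt|\,(\sum_iu_{g(i)}^2w_{j(i)}^2)^{1/2}$. The sum is bilinear in the vectors $(u_g^2)$ and $(w_j^2)$. Each of these ranges over a polytope whose vertices are the indicators of sets of size at most $p$. By Lemma \ref{lemma.layout}, the sum is at most $Kp^\gamma$. Therefore
\begin{align}\label{chaos}
\|U'\matt\tilde W\|_p\le C_0(1+\sqrt K)\,p^{1/\alpha}|\matt|.
\end{align}

Finally, let $W^*$ be an independent copy of $W$. By Jensen's inequality, the second term of (\ref{split}) has norm at most $\|U'\matt(W-W^*)\|_p$. Given the set of columns on which $W$ and $W^*$ differ, the nonzero elements of $(W-W^*)/2$ are independent fair signs. Applying (\ref{chaos}) to $\matt$ with its other columns set to zero bounds this term by $2C_0(1+\sqrt K)p^{1/\alpha}|t|$. Since $\sqrt p\le p^{1/\alpha}$ and $K$ depends only on $\alpha$, the lemma follows.
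\end{proof}

\end{document}
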